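\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\PS}{\mathrm{PS}}

\title{How Much Public Information Can Hurt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much surplus can public information destroy when a monopolist reprices? For values affine in type and constant marginal cost, Kuwahara (2026) determined when better information never hurts. We determine how large the harm can be. We allow smooth values that rank consumers in the same way in every state, smooth convex costs, and pass-through in a given interval. Up to closure, we characterize all combinations of consumer and producer surplus that can arise before and after a Blackwell improvement. Sharp loss bounds follow, which we round up. With log-concave demand, total surplus falls by at most $20.85\%$, although consumers can lose almost everything. If demand is also convex and marginal cost is constant, total surplus falls by at most $1.61\%$ and consumer surplus by at most $10.04\%$. The characterization extends to symmetric Cournot oligopoly with decreasing marginal revenue.
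\end{abstract}

\section{Introduction}

Consider an agency deciding whether to publish product tests or demand forecasts. It knows that the seller will read the report too and will reprice. It may know roughly how much of a cost increase the seller passes on, but it is unlikely to know the demand curve in detail. What does it risk by publishing?

Schlee (1996) showed that consumers can lose. Kuwahara (2026) found the exact conditions under which consumer surplus and total surplus never fall, assuming that values are affine in type and marginal cost is constant. For consumers the condition is $\varphi'+r\varphi''\ge0$, where $\varphi$ is the virtual type and $r$ the inverse hazard rate. Pass-through in that model is $1/\varphi'$, so the test requires knowledge of the \emph{derivative} of pass-through. It is also silent about the size of the loss when it fails. In Kuwahara's Beta$(3,3)$ example, full disclosure costs consumers less than $10^{-5}$ in a market with values of order one. Must the harm be small?

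This paper answers that question using only the \emph{range} of pass-through. Values need not be affine, provided that the state does not change the ranking of consumers. Costs may be convex and may depend on the state. For every interval of pass-through rates, we find the closure of the set of surpluses that can arise before and after an improvement in public information. Beyond the known limits on the ratio of consumer surplus to profit, there is just one restriction: the seller's gain must cover an explicit divergence between the old and new surpluses.

The largest possible losses follow. Under log-concave demand, the sharp bound on the fraction of total surplus lost is the solution $\delta\approx0.2085$ of $1-2\delta=\ln(2-\delta)$. Under concave demand it is $(4-\sqrt{13})/3\approx0.1315$. Both bounds are approached within Kuwahara's model, where regularity alone permits the loss of almost all surplus. With convex, log-concave demand and constant marginal cost, the bound drops to about $0.0161$.

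The reason is that pass-through plays two roles. It measures how much consumer surplus moves with each unit of profit, and it bounds from below how fast output moves with profit. News can therefore take a large amount from consumers only by causing a large change in output. But if output changes a great deal, the old output was a costly mistake for the seller, and correcting it raises her profit. Our inequality gives the exact terms of this tradeoff.

\paragraph{Related literature.}
The closest paper is Kuwahara (2026), whose timing and welfare measures we adopt. Chen and Schwartz (2015) give curvature conditions under which cost-based differential pricing raises welfare, and Ivanov (2024) studies optimal information about a monopolist's cost. These papers determine the sign of a welfare effect or the form of an optimal policy. We determine the possible magnitudes over a class of markets. Agrawal, Feng, and Tang (2026) also take a worst case over markets with public disclosure, but their concern is the seller's revenue from simple policies.

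Anderson and Renault (2003) bound surplus ratios using the curvature of demand, and Weyl and Fabinger (2013) show that the ratio of consumer surplus to monopoly profit is an average of pass-through rates. Condition~(i) of our Theorem~\ref{thm:region} comes from this work. Because information raises profit, it already limits the loss of total surplus to $1/2$, $1/3$, and $1/4$ in the three cases above. These are the best bounds we can derive from earlier results. Condorelli and Szentes (2022) characterize the surpluses attainable across Cournot markets without uncertainty, and Kang and Vasserman (2022) bound the welfare effect of an observed price change over families of demand curves. Our problem differs in that Bayes' rule and the seller's optimization tie two outcomes together.

For price discrimination, Malueg (1993) bounds the change in welfare, Bergemann, Brooks, and Morris (2015) find all attainable surplus pairs, and Farboodi, Haghpanah, and Shourideh (2025) study refinements of a segmentation. Pooling segments averages quantities at each price. Pooling public messages averages prices at each quantity, which preserves bounds on pass-through. Our argument rests on this property.

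The model is set out in Section~\ref{sec:model}. Sections~\ref{sec:results} and~\ref{sec:examples} contain the results and two examples, and the appendix contains the proofs.

\section{Model}\label{sec:model}

\subsection{Consumers and the Market State}

A monopolist faces a unit mass of consumers with unit demands. The state $\omega$ is drawn from a common prior on a compact metric space $\Omega$. Types have distribution $F$ and are independent of the state. Type $\theta$ has value $v(\theta,\omega)$, strictly increasing in $\theta$, so inverse demand is
\[
P(q,\omega)=v\bigl(F^{-1}(1-q),\omega\bigr).
\]
Primes denote derivatives in quantity. We assume that $P$ is continuous on $[0,1]\times\Omega$ and that $P'<0$ and $P''$ are continuous on $(0,1)\times\Omega$. The cost $C(q,\omega)$ is convex in $q$ with $C(0,\omega)=0$, and $C,C',C''$ are continuous on $[0,1]\times\Omega$. Finally, $P(1,\omega)\le C'(0,\omega)$, so there are no gains from trade with the lowest type.

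A \emph{market} consists of a prior, $P$, and $C$. Its \emph{pass-through} is
\begin{equation}\label{eq:rho}
\rho=\frac{-P'}{-2P'-qP''+C''}.
\end{equation}
A market has \emph{pass-through in $[l,h]$} if the denominator is positive and $l\le\rho\le h$ on $(0,1)\times\Omega$. Throughout,\footnote{The restriction $l<1$ loses nothing. If $\rho\ge1$ everywhere, then $qP'$ is negative and nondecreasing, so $P$ is unbounded near zero.}
\[
0\le l<h<\infty,\qquad l<1.
\]
Log-concave demand ($P'+qP''\le0$) gives pass-through in $[0,1]$, and concave demand ($P''\le0$) gives $[0,\frac12]$. Convex, log-concave demand with constant marginal cost gives $[\frac12,1]$. With constant marginal cost, the three converses hold as well.

A market is \emph{affine} if $v(\theta,\omega)=\alpha(\omega)\theta+\beta(\omega)$ and marginal cost is a fixed constant. This is the specification of Kuwahara (2026). In it, $\rho=1/\varphi'$, where $\varphi(\theta)=\theta-(1-F(\theta))/F'(\theta)$.

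\subsection{Information}

An information policy draws a public message given the state. Everyone updates to the same posterior $\mu$, the monopolist posts a price, and consumers decide whether to buy. One policy is more informative than another if the second is a garbling of the first (Blackwell, 1953). Because the ranking of consumers is the same in all states, inverse demand under $\mu$ is $\int P(q,\omega)\,\mu(\mathrm d\omega)$. Expected cost is averaged in the same way.

\subsection{Pricing and Surplus}

\begin{lemma}[Monopoly output]\label{lem:output}
Suppose that the market has pass-through in $[l,h]$. Under every belief, pass-through remains in $[l,h]$, the optimal output is unique and less than one, and consumer and producer surplus satisfy $l\,\PS\le\CS\le h\,\PS$.
\end{lemma}

An \emph{outcome} of a market is a vector $(\CS_0,\PS_0,\CS_1,\PS_1)$ of expected surpluses under two policies, where policy $1$ is more informative than policy $0$. Write $\Delta\CS=\CS_1-\CS_0$ and $\Delta\PS=\PS_1-\PS_0$. A vector is \emph{attainable} if it lies in the closure of the set of outcomes of markets with pass-through in $[l,h]$.

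\section{Results}\label{sec:results}

When pass-through is a constant $\rho$, consumer surplus is $\rho$ times profit. This suggests splitting any change in profit into a low and a high pass-through part. Define $X_l$ and $X_h$ by
\begin{equation}\label{eq:X}
X_l+X_h=\Delta\PS,\qquad lX_l+hX_h=\Delta\CS.
\end{equation}
For $a,n\ge0$ and $\rho>0$, define
\[
D_\rho(a,n)=\int_a^n\Bigl[1-\Bigl(\frac aw\Bigr)^{\rho}\Bigr]\dd w\in[0,\infty],
\qquad D_0\equiv0.
\]
Up to normalization, this is the power divergence of Cressie and Read (1984). It has a direct meaning here. Suppose that marginal cost and pass-through are constant, and that news shifts all values equally, moving maximal profit from $a>0$ to $n>0$. Then $D_\rho(a,n)$ is what the seller gains by adjusting her output.

\begin{theorem}[Attainable surpluses]\label{thm:region}
A vector $(\CS_0,\PS_0,\CS_1,\PS_1)$ is attainable if and only if
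\begin{enumerate}[label=(\roman*)]
\item $l\,\PS_t\le\CS_t\le h\,\PS_t$ for $t=0,1$; and
\item there are $a_l,a_h\ge0$ with $a_l+a_h=\PS_0$, $a_l+X_l\ge0$, $a_h+X_h\ge0$, and
\begin{equation}\label{eq:main}
\Delta\PS\ \ge\ D_l(a_l,a_l+X_l)+D_h(a_h,a_h+X_h).
\end{equation}
\end{enumerate}
Every attainable vector is approached by comparing no disclosure with full disclosure in markets with three states and zero cost.
\end{theorem}

Condition~(ii) treats the market as if it had only two parts, with the extreme pass-through rates and initial profits $a_l$ and $a_h$. The seller's gain must cover the value of adjusting output in both. The condition is automatic when $X_l,X_h\ge0$. Consumers can lose only if $X_h<0$, that is, if information moves profit from the high pass-through part to the low one.

\begin{corollary}[Log-concave demand]\label{cor:frontier}
Suppose that demand is log-concave in every state and $\PS_0>0$. If better information lowers consumer surplus by $L\cdot\PS_0>0$, then $L<1$ and
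\[
\frac{\Delta\PS}{\PS_0}\ \ge\ \ln\frac1{1-L}-L.
\]
The bound is sharp for every $L\in(0,1)$.
\end{corollary}

For small $L$ the right side is about $L^2/2$, so consumers can lose far more than the seller gains. For $L$ near one the seller must gain more than consumers lose. The greatest social loss lies in between.

To find it, let $W=\CS+\lambda\PS$ with $\lambda\in[0,1]$. Consumer surplus corresponds to $\lambda=0$ and total surplus to $\lambda=1$. The \emph{worst-case loss} is the supremum of $(W_0-W_1)/W_0$ over outcomes with $W_0>0$ of markets with pass-through in $[l,h]$. For $\rho>0$, put
\[
\psi_\rho(A)=\int_1^A\bigl(1-s^{-1/\rho}\bigr)\dd s.
\]

\begin{theorem}[Worst-case loss]\label{thm:loss}
If $\lambda=l=0$, the worst-case loss is one. Otherwise, let $\kappa=(\lambda+h)/(\lambda+l)$. The worst-case loss is the unique $\delta\in(0,1)$ for which there are $0<B\le1\le A$ with
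\begin{equation}\label{eq:system}
\psi_l(B)=\delta B,\qquad \psi_h(A)=\delta B,\qquad \frac AB=\kappa-(\kappa-1)\delta.
\end{equation}
When $l=0$, the first equation is replaced by $B=1$.
\end{theorem}

\begin{corollary}[Explicit bounds]\label{cor:numbers}
The worst-case loss $\delta$ has the following values.
\begin{enumerate}[label=(\alph*)]
\item For log-concave demand and total surplus, $1-2\delta=\ln(2-\delta)$, so $\delta\approx0.20846$.
\item For concave demand and total surplus, $\delta=(4-\sqrt{13})/3\approx0.13148$.
\item For convex, log-concave demand and constant marginal cost, $\delta\approx0.01607$ for total surplus and $\delta\approx0.10032$ for consumer surplus.
\end{enumerate}
In general, $\delta\le(h-l)^2/[2h(\lambda+l)^2]$ whenever $\lambda+l>0$.
\end{corollary}

The last inequality shows that the harm is of second order in the variation of pass-through around a positive level. Kuwahara's test can fail under arbitrarily small variation, because it depends on a derivative. Such failures have little effect on welfare.

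The worst cases are largely present in affine markets already.

\begin{proposition}[Affine markets]\label{prop:affine}
For every attainable vector, the triple $(\PS_0,\Delta\CS,\Delta\PS)$ is approached by affine markets with pass-through in $[l,h]$. If $l=0$, such markets also approach the worst-case loss. If $l=0$ and $h\to\infty$, the worst-case loss of total surplus tends to one.
\end{proposition}

Thus an increasing virtual type guarantees no positive fraction of total surplus. For $l>0$, the fraction in Theorem~\ref{thm:loss} bounds the loss in affine markets, but we do not claim that it is sharp within that subclass.

Finally, let $N$ firms compete in quantities after the message, each with cost $C$. Assume decreasing marginal revenue, $2P'+qP''<0$, and that the price is at most $P(1)$ if total output exceeds one. We consider the symmetric equilibrium with total output below one. Continue to define the index $\rho$ by \eqref{eq:rho}, now with $C''$ evaluated at $q/N$.

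\begin{proposition}[Cournot competition]\label{prop:cournot}
In this oligopoly, Theorem~\ref{thm:region} holds with $\CS_t/N$ in place of $\CS_t$ in (i) and \eqref{eq:X}, and with \eqref{eq:main} replaced by
\begin{equation}\label{eq:mainN}
\sum_{i\in\{l,h\}}\bigl[1+(N-1)i\bigr]\bigl[X_i-D_i(a_i,a_i+X_i)\bigr]\ge0.
\end{equation}
Under log-concave demand, the worst-case loss of total surplus is the root $\delta_N\in(0,1/N)$ of
\[
1-(N+1)\delta=N\ln\bigl(1+1/N-\delta\bigr),
\]
and $N\delta_N\to2-\sqrt3$. The worst-case loss of consumer surplus in this class is one for every $N$.
\end{proposition}

\section{Examples}\label{sec:examples}

To keep the arithmetic simple, both examples have kinks and so lie outside the smooth model. No proof relies on them.

\begin{example}[A rare boom]\label{ex:boom}
Let $\theta$ be the minimum of a standard exponential variable and a constant $\tau>0$. Let $v=\theta+\omega$, let cost be zero, and let $\E\omega=1$. With probability $1-\varepsilon$ the state is $1-\tau$, and otherwise it takes a single high value.

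Without disclosure, everyone buys. With disclosure, bad news leads the seller to serve only the top type, who gets no surplus. Good news raises the price one for one. As $\varepsilon\to0$, consumers lose everything and total surplus is multiplied by
\[
\frac{\tau+e^{-\tau}}{2-e^{-\tau}}.
\]
At $\tau\approx0.583$, the loss equals the bound in Corollary~\ref{cor:numbers}(a).
\end{example}

\begin{example}[A hotel with fixed capacity]\label{ex:hotel}
Let $P=\omega-q$. With constant marginal cost, information cannot hurt consumers in this linear market (Schlee, 1996; Kuwahara, 2026). Suppose instead that rooms are costless up to a capacity $K<1$. Let $\E\omega=2K$, with $\omega=4K/3$ with probability $1-\varepsilon$ and a single high value otherwise.

Bad news empties a third of the rooms, while good news cannot add any. As $\varepsilon\to0$, disclosure raises profit by $1/9$, lowers consumer surplus by $5/9$, and lowers total surplus by $1/9$ of their initial values. This outcome makes \eqref{eq:main} an equality for $[l,h]=[0,\frac12]$.
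\end{example}

\section{Conclusion}

Whether public information can hurt depends on how pass-through changes with output. How much it can hurt is limited by the range of pass-through alone, as long as news preserves the ranking of consumers and costs are convex. For total surplus the limit is about one fifth under log-concave demand, and below two percent if demand is also convex and marginal cost is constant. Consumers are guaranteed a positive share of their initial surplus when pass-through is bounded away from zero, and an upper bound alone guarantees them none.

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proofs}

We treat all $N\ge1$ together. Monopoly is the case $N=1$, in which \eqref{eq:mainN} is \eqref{eq:main}. The indices $i,j$ range over the two numbers $l,h$. Write $k(\rho)=1+(N-1)\rho$ and $k_i=k(i)$. Define $Y_i^t$ by
\[
Y_l^t+Y_h^t=\PS_t,\qquad lY_l^t+hY_h^t=\CS_t/N.
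\]
Then $X_i=Y_i^1-Y_i^0$, and condition~(i) says that every $Y_i^t$ is nonnegative.

\subsection{Preliminaries}

Fix a belief, and let $P$ and $C$ denote expected inverse demand and cost. Industry profit and consumer surplus at output $q$ are
\[
R(q)=qP(q)-NC(q/N),\qquad U(q)=\int_0^qP(y)\dd y-qP(q).
\]
Following Bergstrom and Varian (1985), put $V=R+(1-1/N)U$. Its derivative is
\[
M(q)=P(q)+\frac qNP'(q)-C'(q/N).
\]
Finally, set $\Pi(0)=0$ and, for $0<q<1$,
\begin{equation}\label{eq:Pi}
\Pi(q)=R(q)-qM(q)=-\frac{q^2}NP'(q)+\bigl[qC'(q/N)-NC(q/N)\bigr].
\end{equation}
At a fixed $q$, each of these functions is linear in the belief.

\begin{lemma}[Profit as a coordinate]\label{lem:basic}
Under every belief, $l\le\rho\le h$, $\Pi$ is continuous at zero, and on $(0,1)$,
\begin{equation}\label{eq:identities}
\Pi'>0,\qquad U'=N\rho\,\Pi',\qquad -qM'=k(\rho)\Pi',\qquad q\rho\,\Pi'\le\Pi.
\end{equation}
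The function $V$ has a unique maximizer $q^*\in[0,1)$. Either $q^*>0$ and $M(q^*)=0$, or $q^*=0$ and $M<0$ throughout. In both cases $R(q^*)=\Pi(q^*)$.
\end{lemma}

\begin{proof}
Let $Z=-2P'-qP''+C''(q/N)$. The inequalities $Z>0$ and $lZ\le-P'\le hZ$ hold in each state and are linear, so they hold under every belief. Differentiation gives
\[
\Pi'=qZ/N,\qquad U'=-qP',\qquad -qM'=\Pi'+(1-1/N)U'.
\]
These yield the first three relations in \eqref{eq:identities}. For the fourth, $q\rho\Pi'=-q^2P'/N$, and the bracket in \eqref{eq:Pi} is nonnegative by convexity. That bracket vanishes as $q\downarrow0$. If the increasing function $\Pi$ had a positive limit at zero, then $-P'\ge c/q^2$ near zero for some $c>0$, contradicting boundedness of $P$.

By \eqref{eq:identities}, $M$ is strictly decreasing. Suppose that $M>0$ on $(0,1)$. Since $C'\ge P(1)$, the function $q^N[P(q)-P(1)]$ would have derivative at least $Nq^{N-1}M>0$. This is impossible, as it vanishes at both endpoints. Hence $M$ has a unique zero or is negative throughout. The last claim follows from \eqref{eq:Pi}.
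\end{proof}

\begin{lemma}[The divergence]\label{lem:D}
For $\rho>0$ and $a,n\ge0$,
\begin{equation}\label{eq:dual}
D_\rho(a,n)=\sup_{A>0}\bigl\{(1-A)(n-a)-a\psi_\rho(A)\bigr\}.
\end{equation}
If $a,n>0$, the supremum is attained at $A=(a/n)^\rho$. For every $\rho\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $D_\rho$ is convex and lower semicontinuous. For integrable $a,n\ge0$ and any event $H$,
\[
\E[D_\rho(a,n);H]\ge D_\rho\bigl(\E[a;H],\E[n;H]\bigr).
\]
\item On $\{n\ge a\}$, $D_\rho$ is nondecreasing in $n$ and at most $n-a$, strictly so if $n>a>0$. On $\{a\ge n\}$, it is nondecreasing in $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a,n>0$, the maximand is concave in $A$ with derivative $aA^{-1/\rho}-n$, which gives the maximizer. As a function of $n$, the maximum vanishes at $n=a$ and has derivative $1-(a/n)^\rho$, so it equals $D_\rho$. If $a=0$, both sides equal $n$. If $n=0<a$, both equal $a\rho/(1-\rho)$ for $\rho<1$ and are infinite otherwise. Part~(a) holds for any supremum of linear functions, and (b) follows from the defining integral. The case $\rho=0$ is immediate.
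\end{proof}

The next lemma is the main estimate. Let $Q$ be the inverse of $\Pi$, and regard $\rho$ as a function of $w=\Pi(q)$. Define weights $\sigma_l(w),\sigma_h(w)\ge0$ by
\[
\sigma_l+\sigma_h=1,\qquad l\sigma_l+h\sigma_h=\rho.
\]
In particular, $\rho\ge i\sigma_i$ and $k(\rho)\ge k_i\sigma_i$ for each $i$.

\begin{lemma}[The gain from adjusting output]\label{lem:gain}
Fix a belief and any $q_0\in[0,1)$. Put
\[
a=\Pi(q_0),\quad n=\Pi(q^*),\quad g=V(q^*)-V(q_0),\quad x_i=\int_a^n\sigma_i\dd w.
\]
If $\{i,j\}=\{l,h\}$ and $b=a+\max\{x_j,0\}$, then $b+x_i\ge0$ and $g\ge k_iD_i(b,b+x_i)$.
\end{lemma}

\begin{proof}
Since $x_i+x_j=n-a$, we have $b+x_i\ge n\ge0$. Since $g\ge0$, we may assume that $i>0$ and $q^*\ne q_0$.

By \eqref{eq:identities}, the derivative of $V(q)-(q-q_0)M(q)$ is $(1-q_0/q)k(\rho)\Pi'$. Therefore, for $0<q<1$,
\[
V(q)-V(q_0)=(q-q_0)M(q)+\int_a^{\Pi(q)}\Bigl(1-\frac{q_0}{Q}\Bigr)k(\rho)\dd w.
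\]
This also holds when $q_0=0$, because $qM=R-\Pi$ vanishes at zero. If $q^*>0$, set $q=q^*$, so that the first term on the right is zero. If $q^*=0$, that term is positive for $q<q_0$, and we let $q\downarrow0$. In either case,
\begin{equation}\label{eq:g}
g\ge\int_a^n\Bigl(1-\frac{q_0}{Q}\Bigr)k(\rho)\dd w.
\end{equation}

For $w$ strictly between $a$ and $n$, let $\xi(w)=b+\int_a^w\sigma_i$. Then
\[
\xi(w)-w=\max\{x_j,0\}-\int_a^w\sigma_j\ge0.
\]
The last relation in \eqref{eq:identities} gives
\[
(\ln Q)'\ge\frac\rho w\ge\frac{i\sigma_i}{\xi}=i(\ln\xi)'.
\]
Integrating from $a$, we obtain
\[
\frac{q_0}Q\le\Bigl(\frac b\xi\Bigr)^i\le1\quad\text{if }w>a,
\qquad
\frac{q_0}Q\ge\Bigl(\frac b\xi\Bigr)^i\ge1\quad\text{if }w<a.
\]
If $a=0$, then $q_0=0$ and the first chain holds directly. Now use $k(\rho)\ge k_i\xi'$ in \eqref{eq:g}. For either orientation of the integral,
\[
g\ge k_i\int_a^n\Bigl[1-\Bigl(\frac b\xi\Bigr)^i\Bigr]\xi'\dd w=k_iD_i(b,b+x_i).\qedhere
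\]
\end{proof}

\begin{lemma}[Constructing markets]\label{lem:build}
For $m=1,2$, let $a_m,n_m>0$, let $\rho_m:(0,\infty)\to[l,h]$ be a step function with finitely many steps, and put $u_m(w)=\exp\int_{a_m}^w\rho_m(s)s^{-1}\dd s$. Suppose that
\[
T=\sum_m\int_{a_m}^{n_m}\frac{k(\rho_m)}{u_m}\dd w>0.
\]
Then the vector given by
\[
\PS_0=\sum_ma_m,\quad \PS_1=\sum_mn_m,\quad
\CS_0=N\sum_m\int_0^{a_m}\rho_m,\quad \CS_1=N\sum_m\int_0^{n_m}\rho_m
\]
is approached by comparing no disclosure with full disclosure in three-state markets with zero cost and pass-through in $[l,h]$. If $\rho_1(a_1z)=\rho_2(a_2z)$ for all $z$, these markets can be taken to be affine.
\end{lemma}

\begin{proof}
Fix $\rho_*\in(l,\min\{h,1\})$. Approximate each $\rho_m$ almost everywhere by smooth positive functions with values in $[l,h]$ that equal $\rho_*$ near zero and infinity. By bounded convergence, $T$ and the four surpluses converge. We may therefore assume that $\rho_m$ has this form. The approximation can preserve the relation $\rho_1(a_1z)=\rho_2(a_2z)$.

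Now $u_m$ is an increasing diffeomorphism of $(0,\infty)$. Let $\Pi_m$ be its inverse, let $y_m=u_m(n_m)$, and define
\[
P_m(y)=\frac{n_m}{y_m}-N\int_{y_m}^y\frac{\Pi_m(s)}{s^2}\dd s.
\]
Near zero, $\Pi_m(s)$ is proportional to $s^{1/\rho_*}$, so $P_m(0)$ is finite. Since $\Pi_m>n_m$ beyond $y_m$, $P_m$ is eventually negative. With zero cost, the function \eqref{eq:Pi} associated with $P_m$ is $\Pi_m$, and pass-through is $\Pi_m/(y\Pi_m')=\rho_m(\Pi_m(y))$. The associated function $M_m=P_m-\Pi_m/y$ vanishes at $y_m$. Hence \eqref{eq:identities} gives
\[
M_m(1)=\int_{a_m}^{n_m}\frac{k(\rho_m)}{u_m}\dd w.
\]

Add a third curve, $P_3=\varepsilon P_1-T-\varepsilon M_1(1)$. It has the same pass-through as $P_1$, and $M_1(1)+M_2(1)+M_3(1)=0$. For small $\varepsilon>0$ it is negative everywhere.

Choose $\bar y>1$ at which all three curves are negative. Take three equally likely states with inverse demands $3\bar yP_m(\bar yq)$, $q\in[0,1]$. This rescaling multiplies each state's surpluses by three. Without disclosure, output is $1/\bar y$, and $\Pi_m(1)=a_m$ for $m=1,2$. With full disclosure, output is $y_m/\bar y$ in states $1$ and $2$ and zero in state $3$. By Lemma~\ref{lem:basic}, the outcome is within $O(\varepsilon)$ of the stated vector.

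If $\rho_1(a_1z)=\rho_2(a_2z)$, then $\Pi_1/a_1=\Pi_2/a_2$, so the three curves have proportional slopes. Values are then affine in the type $\theta=P_1(\bar yq)-P_1(\bar y)$, which has a smooth positive density on the interior of its bounded support.
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:output}]
For $N=1$, $V$ is profit. Apply Lemma~\ref{lem:basic}, which gives $\PS=\Pi(q^*)$ and $\CS=N\int_0^{\PS}\rho\dd w$. The same formulas give condition~(i) for every $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
\emph{Necessity.} The set defined by (i) and (ii) is closed, because $a_i\in[0,\PS_0]$ and $D_i$ is lower semicontinuous. It therefore suffices to consider an outcome. Condition~(i) follows from the preceding proof by taking expectations.

For (ii), couple the messages so that $s_0$ is a garbling of $s_1$, and let $q_t$ be the output after $s_t$. Apply Lemma~\ref{lem:gain} to the posterior after $s_1$ and the output $q_0$. This defines random variables $a,n,g,x_l,x_h$, which satisfy
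\[
x_l+x_h=n-a,\qquad N(lx_l+hx_h)=U(q_1)-U(q_0).
\]
The functions $R,U,\Pi$ are linear in the belief, $q_0$ depends only on $s_0$, and the posterior after $s_0$ is the conditional mean of the posterior after $s_1$. Thus $\E\Pi(q_0)=\E R(q_0)=\PS_0$ and $\E U(q_0)=\CS_0$. It follows that
\[
\E a=\PS_0,\qquad \E x_i=X_i,\qquad
\E g=\Delta\PS+\Bigl(1-\frac1N\Bigr)\Delta\CS=k_lX_l+k_hX_h.
\]

If $X_l,X_h\ge0$, any split of $\PS_0$ satisfies \eqref{eq:mainN} by Lemma~\ref{lem:D}(b). Otherwise, since $\E g\ge0$, we can label the indices so that $X_i<0<X_j$. Let $H_-=\{q_1<q_0\}$, and let $H_+$ be its complement. Both $x_l$ and $x_h$ are nonpositive on $H_-$ and nonnegative on $H_+$. Put
\[
e=\E[x_i;H_+]\ge0,\qquad a_i=\E[a;H_-]-e,\qquad a_j=\E[a;H_+]+e.
\]
Then $a_i+a_j=\PS_0$ and $a_j\ge0$. Also $a_i+X_i=\E[a+x_i;H_-]\ge0$, so $a_i>0$.

On $H_-$, Lemma~\ref{lem:gain} gives $g\ge k_iD_i(a,a+x_i)$. By Lemma~\ref{lem:D},
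\[
\E[g;H_-]\ge k_iD_i(a_i+e,\,a_i+X_i)\ge k_iD_i(a_i,\,a_i+X_i).
\]
On $H_+$, it gives $g\ge k_jD_j(a+x_i,a+x_i+x_j)$. Since $\E[x_j;H_+]\ge X_j>0$,
\[
\E[g;H_+]\ge k_jD_j\bigl(a_j,\,a_j+\E[x_j;H_+]\bigr)\ge k_jD_j(a_j,\,a_j+X_j).
\]
Adding the two inequalities proves \eqref{eq:mainN}.

\emph{Sufficiency.} The tuples $(\CS_0,\PS_0,\CS_1,\PS_1,a_l,a_h)$ satisfying the constraints in (i) and (ii) form a convex set. It contains the tuple with $a_i=Y_i^0=1$ and $Y_i^1=2$ for both $i$, where \eqref{eq:mainN} is strict. By mixing in a small amount of that tuple, we may assume that
\begin{equation}\label{eq:strict}
a_i>0\ \text{ and }\ n_i:=a_i+X_i>0\ \text{ for both }i,\quad\text{and \eqref{eq:mainN} is strict.}
\end{equation}
Let $z_i=\min\{Y_i^0,Y_i^1\}=Y_i^0+\min\{X_i,0\}\ge0$. Then $z_l+z_h=\sum_i\min\{a_i,n_i\}>0$. Put
\[
\rho^\circ=\frac{lz_l+hz_h}{z_l+z_h}\in[l,h].
\]
Apply Lemma~\ref{lem:build} to the two pairs $(a_i,n_i)$, where the step function for pair $i$ equals $\rho^\circ$ below $\min\{a_i,n_i\}$ and $i$ above it. Between $a_i$ and $n_i$ we have $u_i(w)=(w/a_i)^i$, so
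\[
T=\sum_ik_i\bigl[X_i-D_i(a_i,n_i)\bigr]>0.
\]
The resulting profits are $\PS_0$ and $\PS_1$. The resulting consumer surpluses are
\[
N\sum_ii\bigl(z_i+\max\{-X_i,0\}\bigr)=\CS_0,\qquad
N\sum_ii\bigl(z_i+\max\{X_i,0\}\bigr)=\CS_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Take $[l,h]=[0,1]$ and normalize $\PS_0=1$, so that $X_h=-L$. By \eqref{eq:dual} and $\psi_1\ge0$, $D_1(a,a-L)$ is nonincreasing in $a$. Condition~(ii) therefore says that $L\le1$ and $\Delta\PS\ge D_1(1,1-L)=-L-\ln(1-L)$, which rules out $L=1$. Equality, with $\CS_0=L$ and $\CS_1=0$, satisfies both (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Suppose that $\lambda+l>0$. For general $N$, put $\kappa=(\lambda+Nh)/(\lambda+Nl)$ and $\eta=k_h/k_l\ge1$. The difference $\kappa-\eta$ has the sign of $(h-l)[N-\lambda(N-1)]$, which is positive. We prove the result with \eqref{eq:system} generalized to
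\begin{equation}\label{eq:systemN}
\psi_l(B)=\delta B,\qquad \eta\psi_h(A)=\delta B,\qquad \eta A/B=\kappa-(\kappa-1)\delta,
\end{equation}
again with $B=1$ as the first equation if $l=0$.

\emph{Uniqueness and existence.} For $\rho>0$, $\psi_\rho$ decreases to zero on $(0,1]$ and increases from zero to infinity on $[1,\infty)$. For $\delta\in[0,1]$, the first equation thus determines a continuous nonincreasing $B(\delta)$, and $\delta B(\delta)$ is strictly increasing. The second then determines a continuous, strictly increasing $A(\delta)$. As $\delta$ goes from zero to one, the left side of the third equation increases from $\eta$, and the right side decreases from $\kappa$ to one. They cross exactly once, in $(0,1)$.

\emph{The bound.} By \eqref{eq:dual} and \eqref{eq:systemN},
\begin{equation}\label{eq:tangent}
\begin{aligned}
X_l-D_l(a_l,a_l+X_l)&\le BX_l+\delta Ba_l,\\
X_h-D_h(a_h,a_h+X_h)&\le AX_h+\delta Ba_h/\eta.
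\end{aligned}
\end{equation}
The first line is immediate if $l=0$. Substituting into \eqref{eq:mainN} and dividing by $k_lB$ gives
\[
0\le X_l+\bigl[\kappa-(\kappa-1)\delta\bigr]X_h+\delta\,\PS_0.
\]
Since $-X_h\le Y_h^0$, we obtain
\[
X_l+\kappa X_h\ge-\delta\bigl[\PS_0+(\kappa-1)Y_h^0\bigr]=-\delta\bigl(Y_l^0+\kappa Y_h^0\bigr).
\]
As $W_t=(\lambda+Nl)(Y_l^t+\kappa Y_h^t)$, this says that $W_1-W_0\ge-\delta W_0$.

\emph{Sharpness.} Take $a_h=1$ and $X_h=A^{-1/h}-1\in(-1,0)$, so that the $h$ term in \eqref{eq:mainN} is negative. If $l>0$, take $X_l=a_l(B^{-1/l}-1)$. The $l$ term is then a positive multiple of $a_l$, and we choose $a_l>0$ to make \eqref{eq:mainN} an equality. If $l=0$, take $a_l=0$ and choose $X_l>0$ to make it an equality. In both cases, both lines of \eqref{eq:tangent} are equalities.

Set $Y_h^0=-X_h$ and $Y_l^0=a_l+a_h+X_h$. Then all $Y_i^t$ are nonnegative and $Y_h^1=0$. The resulting vector is attainable by Theorem~\ref{thm:region}, and every inequality above is an equality. Hence $W_1=(1-\delta)W_0$ with $W_0>0$.

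Finally, the vector just constructed for $l=0$ and $\lambda=1$ has $\CS_1=0<\CS_0$. This settles the case $\lambda=l=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:numbers}]
The approximating markets in Theorem~\ref{thm:region} have zero cost, so they belong to the stated demand classes. Note that $\psi_1(A)=A-1-\ln A$ and $\psi_{1/2}(A)=(A-1)^2/A$.

In (a), $B=1$ and $A=2-\delta$, and $\psi_1(A)=\delta$ is the stated equation. In (b), $B=1$ and $A=(3-\delta)/2$, and $\psi_{1/2}(A)=\delta$ becomes $3\delta^2-8\delta+1=0$.

In (c), write $\delta=s^2$ with $s>0$. The first equation in \eqref{eq:system} gives $B=1/(1+s)$. For total surplus ($\kappa=4/3$) and consumer surplus ($\kappa=2$), the other two reduce respectively to
\[
\ln\frac{4-s^2}{3(1+s)}=\frac{1-4s}3,\qquad \ln\frac{2-s^2}{1+s}=1-2s.
\]
The argument of each logarithm is $A$. The roots with $A\ge1$ are $s\approx0.126784$ and $s\approx0.316735$.

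For the general bound, $1-s^{-1/h}\le(s-1)/h$ for $s\ge1$, so $\delta B=\psi_h(A)\le(A-1)^2/(2h)$. Also $A-1\le\kappa B-1\le(\kappa-1)B$. Hence $\delta\le(\kappa-1)^2/(2h)$, and $\kappa-1=(h-l)/(\lambda+l)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Here $N=1$. For the first claim we may assume \eqref{eq:strict}, so $\Delta\PS>0$. If $X_l,X_h\ge0$, apply Lemma~\ref{lem:build} to two copies of $(\PS_0/2,\PS_1/2)$ with constant pass-through $\Delta\CS/\Delta\PS$. If $X_i<0<X_j$, apply it to $(a_l,n_l)$ and $(a_h,n_h)$, with each step function equal to $i$ below the initial profit and $j$ above it. In both cases $T>0$, the markets are affine, and the limiting triple is the required one.

Next let $l=0$, and take $X_l,X_h$ from the sharpness argument for Theorem~\ref{thm:loss}. Apply Lemma~\ref{lem:build} to $(1,1+X_h)$ and $(\varepsilon,X_l+2\varepsilon)$. Let $\rho_m(a_mz)=h$ for $z\in(1+X_h,1)$, and let it be zero elsewhere. Then $T=\varepsilon$, the markets are affine, and the vector converges to the extremal one as $\varepsilon\downarrow0$.

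Finally, for $l=0$ and $\lambda=1$, system \eqref{eq:system} reads $\delta=\psi_h(1+h(1-\delta))$. Suppose that $1-\delta\ge2\gamma>0$ along a sequence $h\to\infty$. Restricting the integral defining $\psi_h$ to $[\gamma h,2\gamma h]$ gives
\[
\delta\ge\gamma h\bigl[1-(\gamma h)^{-1/h}\bigr]\sim\gamma\ln h\to\infty,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cournot}]
We first check that $q^*$ is the equilibrium output. A firm producing $y$ out of a total $q<1$ has profit with second derivative $2P'(q)+yP''(q)-C''(y)$. This is negative because $0\le y\le q$ and marginal revenue is decreasing. At a symmetric profile, the first derivative is $M(q)$. Raising total output to one or more earns at most zero. Thus the symmetric equilibria with output in $(0,1)$ correspond to the zeros of $M$. Zero output is an equilibrium exactly when $P(0)-C'(0)=\lim_{q\downarrow0}V(q)/q\le0$, that is, when $q^*=0$.

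The proofs of Theorems~\ref{thm:region} and~\ref{thm:loss} therefore apply. The markets in Lemma~\ref{lem:build} have zero cost, so their marginal revenue is decreasing.

For $[l,h]=[0,1]$ and $\lambda=1$, we have $\eta=N$ and $\kappa=N+1$. System \eqref{eq:systemN} gives $A=1+1/N-\delta>1$ and $N(A-1-\ln A)=\delta$, which is the stated equation. With $c_N=N\delta_N\in(0,1)$, Taylor expansion yields $c_N=(1-c_N)^2/2+O(1/N)$. Hence $c_N\to2-\sqrt3$. The claim about consumers is the case $\lambda=l=0$.
\end{proof}

\subsection{Verification of the Examples}

\begin{proof}[Verification of Example~\ref{ex:boom}]
At posterior mean $z$, the cutoff $x\in[0,\tau]$ earns $(x+z)e^{-x}$. The optimal cutoff is zero for $z\ge1$ and $\tau$ for $z=1-\tau$. Since $\E\theta=1-e^{-\tau}$, total surplus without disclosure is $2-e^{-\tau}$. In the low state it is $e^{-\tau}$. The high state is $1-\tau+\tau/\varepsilon$, so its contribution to expected total surplus tends to $\tau$, and its contribution to consumer surplus tends to zero.

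Take $\delta$ from Corollary~\ref{cor:numbers}(a) and $\tau=\ln(2-\delta)=1-2\delta$. The ratio is then
\[
\frac{(1-2\delta)(2-\delta)+1}{3-2\delta}=1-\delta.\qedhere
\]
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:hotel}]
At posterior mean $z$, output is $\min\{z/2,K\}$. In units of $K^2$, no disclosure gives $(\CS_0,\PS_0)=(1/2,1)$, and the low state gives $(2/9,4/9)$. The high state is $4K/3+2K/(3\varepsilon)$, and its expected contribution tends to $(0,2/3)$. Thus $(\CS_1,\PS_1)\to(2/9,10/9)$. For $[l,h]=[0,\frac12]$ we get $X_h=-5/9$. The right side of \eqref{eq:main} is smallest at $a_h=1$, where it equals $D_{1/2}(1,4/9)=1/9=\Delta\PS$.
\end{proof}

\section*{References}
\begingroup
\footnotesize
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Agrawal, S., Y. Feng, and W. Tang (2026). ``Simple and robust quality disclosure: The power of quantile partition.'' arXiv:2602.01066.

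Anderson, S. P. and R. Renault (2003). ``Efficiency and surplus bounds in Cournot competition.'' \emph{Journal of Economic Theory} 113, 253--264.

Bergemann, D., B. Brooks, and S. Morris (2015). ``The limits of price discrimination.'' \emph{American Economic Review} 105, 921--957.

Bergstrom, T. C. and H. R. Varian (1985). ``Two remarks on Cournot equilibria.'' \emph{Economics Letters} 19, 5--8.

Blackwell, D. (1953). ``Equivalent comparisons of experiments.'' \emph{Annals of Mathematical Statistics} 24, 265--272.

Chen, Y. and M. Schwartz (2015). ``Differential pricing when costs differ: A welfare analysis.'' \emph{RAND Journal of Economics} 46, 442--460.

Condorelli, D. and B. Szentes (2022). ``Surplus sharing in Cournot oligopoly.'' \emph{Theoretical Economics} 17, 955--975.

Cressie, N. and T. R. C. Read (1984). ``Multinomial goodness-of-fit tests.'' \emph{Journal of the Royal Statistical Society, Series B} 46, 440--464.

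Farboodi, M., N. Haghpanah, and A. Shourideh (2025). ``Good data and bad data: The welfare effects of price discrimination.'' arXiv:2502.03641.

Ivanov, M. (2024). ``Uncertain costs, information design, and total surplus.'' Working paper.

Kang, Z. Y. and S. Vasserman (2022). ``Robust bounds for welfare analysis.'' NBER Working Paper 29656.

Kuwahara, K. (2026). ``When public information helps consumers.'' arXiv:2601.04942.

Malueg, D. A. (1993). ``Bounding the welfare effects of third-degree price discrimination.'' \emph{American Economic Review} 83, 1011--1021.

Schlee, E. E. (1996). ``The value of information about product quality.'' \emph{RAND Journal of Economics} 27, 803--815.

Weyl, E. G. and M. Fabinger (2013). ``Pass-through as an economic tool: Principles of incidence under imperfect competition.'' \emph{Journal of Political Economy} 121, 528--583.

\endgroup

\end{document}
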